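\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\est}{\widehat{\theta}_{\mathrm{mdel}}}

\title{A Short Proof of Efficiency for Empirical Likelihood-Based Estimation in
Randomized Controlled Trials with High-Dimensional Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of \citet{LY} that their
empirical likelihood estimator of the average treatment effect, based on machine
learning and data-splitting, is asymptotically normal and semiparametric
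efficient. The proof rests on one observation: the remainder in the
linearization of an empirical likelihood weight is nonnegative, and its average
is known exactly. This yields a finite-sample inequality that compares the
weighted and unweighted means of the residuals, and the inequality takes the
place of all three propositions behind the original proof. We neither expand the
Lagrange multiplier nor show that the weights are nearly uniform. Two of the
four original regularity conditions turn out to be unnecessary.
\end{abstract}

\section{Introduction}

In randomized controlled trials (RCTs), baseline covariates that predict the
outcome can be used to sharpen the estimate of the average treatment effect
(ATE). Regression adjustment attains the semiparametric efficiency bound when
the outcome regression in each arm is correctly modelled \citep{Tsiatis}. With
data-splitting, any machine learning (ML) fit that is consistent in mean square
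will do \citep{Wager,DML}.

Empirical likelihood (EL), due to \citet{Owen88,Owen90,Owen01}, uses the same
information by reweighting the observations. \citet{Zhang} and \citet{Tan}
studied EL estimators of the ATE with parametric working models. \citet{LY}
replaced these models by ML fits and obtained the Machine learning and
Data-splitting based Empirical Likelihood (MDEL) estimator. Their main result,
Theorem~4, says that this estimator is asymptotically normal and efficient when
each arm uses one risk-consistent learner. (All references to that paper are to
its arXiv version.)

Data-splitting alone does not prove this theorem, because the weights are
computed from all folds together and so depend on the outcomes that they
multiply. \citet{LY} proceed through three propositions: a convex hull property,
by the smoothing technique of \citet{Jing}; a rate for the Lagrange multiplier,
by Owen's argument; and an asymptotic decomposition, by Taylor expansion. They
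then pass from the fitted to the true regression in the expansions of both the
multiplier and the estimator. Our proof is simpler in two respects:
\begin{itemize}
\item[1.] The EL part is a few lines of algebra (Proposition~\ref{pro:key}). A
single number, the smaller of the two one-sided second moments of the
constraint, gives the existence of the weights, bounds the multiplier and bounds
the remainder.
\item[2.] We apply the inequality to residuals instead of outcomes. The term
linear in the multiplier is then negligible, so no formula for the multiplier is
needed and no regression coefficient has to be identified.
\end{itemize}
The rest is one conditional second-moment calculation (Lemma~\ref{lem:split}),
the law of large numbers and the central limit theorem.

Several ingredients are borrowed. The form of the weights, the identity
$(1+t)^{-1}=1-t+t^2/(1+t)$ and the bound on the maximum of a square-integrable
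sample are standard tools of EL theory \citep{Owen90,Owen01}. Passing to
residuals, and comparing a calibrated mean with a regression estimator, are
familiar from survey sampling \citep{DS,CQ,WS}. Lemma~\ref{lem:split} is the
usual data-splitting calculation of \citet{Wager} and \citet{DML}. What we add
is the one-sided bound in Proposition~\ref{pro:key}, for which we know no
earlier source. Recent work combines ML predictions with EL or calibration in
other estimators, both for semi-supervised problems \citep{WWZ,LK,vdL} and for
RCTs \citep{Ma}. The last of these, which is closest in setting, assumes more
than two moments and calibrates each fold separately.

Section~\ref{sec:review} fixes the notation and reviews the estimator and the
traditional argument. Section~\ref{sec:main} states the inequality, the theorem
and their consequences, and Section~\ref{sec:disc} concludes. All proofs are in
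the Appendix.

\section{Notations and Reviews}\label{sec:review}

\subsection{The Model Setup}

Let $(Y_i(0),Y_i(1),X_i,D_i)$, $i=1,\dots,n$, be independent copies of
$(Y(0),Y(1),X,D)$. The assignment $D\in\{0,1\}$ is independent of the potential
outcomes and covariates $(Y(0),Y(1),X)$, and $\delta=\Prob(D=1)\in(0,1)$. We
observe $W_i=(Y_i,X_i,D_i)$, where $Y_i=Y_i(D_i)$. For $d=0,1$, put
\[
\delta_d=\Prob(D=d),\qquad \theta_d=\E[Y(d)],\qquad
\eta^{(d)}(X)=\E[Y(d)\mid X].
\]
The ATE is $\theta=\theta_1-\theta_0$. Its efficient influence function in this
model is
\[
\varphi=\frac{D}{\delta}\big(Y-\eta^{(1)}(X)\big)
-\frac{1-D}{1-\delta}\big(Y-\eta^{(0)}(X)\big)
+\eta^{(1)}(X)-\eta^{(0)}(X)-\theta,
\]
so the semiparametric efficiency bound is $\Var[\varphi]$ \citep{Hahn,Tsiatis}.
As in \citet{LY}, this fact serves only to identify the limiting variance as the
bound.

Let $\I^{(d)}=\{i:D_i=d\}$ and $n_d=|\I^{(d)}|$. Since $n_d/n\to\delta_d$, we
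may assume that both arms are nonempty. Means over the whole sample and over arm
$d$ are written
\[
\M[Z]=\frac1n\sum_{i=1}^nZ_i,\qquad
\M_d[Z]=\frac1{n_d}\sum_{i\in\I^{(d)}}Z_i.
\]
We also write $z_\pm=\max(\pm z,0)$ and $z_\pm^2=(z_\pm)^2$.

\subsection{The MDEL Estimator}

Fix $K\ge2$. Each arm is divided at random into $K$ parts whose sizes are equal,
or differ by at most one, and the fold $\I_k$ is the union of the $k$-th parts
of the two arms. An estimator $\widehat g^{(d)}_k$ of $\eta^{(d)}$ is trained on
the observations in $\I^{(d)}\setminus\I_k$, possibly with independent auxiliary
randomness. Thus each arm has one learner, which is the case $r=1$ treated in
the theorem of \citet{LY}. For every unit, in either arm, define the prediction
and its centred version by
\[
g^{(d)}_i=\widehat g^{(d)}_k(X_i)\quad(i\in\I_k),\qquad
G^{(d)}_i=g^{(d)}_i-\M[g^{(d)}].
\]
The weights $(\widehat p_i)_{i\in\I^{(d)}}$ solve
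\begin{equation}\label{eq:el}
\max\prod_{i\in\I^{(d)}}p_i\quad\text{subject to}\quad p_i\ge0,\quad
\sum_{i\in\I^{(d)}}p_i=1,\quad\sum_{i\in\I^{(d)}}p_iG^{(d)}_i=0,
\end{equation}
and the MDEL estimator is $\est=\widehat\theta_1-\widehat\theta_0$, where
$\widehat\theta_d=\sum_{i\in\I^{(d)}}\widehat p_iY_i$.

\subsection{The Traditional Argument}

Drop the superscript $d$. When the weights exist and are positive, they have the
form $\widehat p_i=\{n_d(1+\lambda G_i)\}^{-1}$. Owen's argument bounds every
denominator $1+\lambda G_i$ by $1+|\lambda|\max_i|G_i|$ to obtain
\[
|\lambda|\,\M_d[G^2]\le\big|\M_d[G]\big|\,\big(1+|\lambda|\max_i|G_i|\big).
\]
One shows that the maximum is small enough for the last term to be absorbed,
deduces that $\max_i|\lambda G_i|\to0$, solves for $\lambda$ to first order, and
substitutes the result into an expansion of the estimator. \citet{HMV} carry
this method over to estimated constraints, and \citet{PS} give a deterministic
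version, valid when $|\M_d[G]|\max_i|G_i|$ is small relative to $\M_d[G^2]$. We
instead keep only the terms whose denominators are at most one. Nothing then has
to be absorbed, and no smallness condition arises.

\section{Efficiency of the MDEL Estimator}\label{sec:main}

\subsection{A Finite-Sample Inequality}

The following statement involves no probability. In it, a bar denotes the
average over $i=1,\dots,m$.

\begin{proposition}\label{pro:key}
Let $G_1,\dots,G_m$ be real numbers with
$c:=\min\big(\overline{G_+^2},\overline{G_-^2}\big)>0$. Among the probability
vectors $p$ with $\sum_ip_iG_i=0$, the product $\prod_ip_i$ has a unique
maximizer. It has the form $\widehat p_i=\{m(1+\lambda G_i)\}^{-1}$ with
$|\lambda|\le|\overline G|/c$, and for all real $R_1,\dots,R_m$,
\begin{equation}\label{eq:key}
\Big|\sum_{i=1}^m\widehat p_iR_i-\overline R\Big|
\le\frac{|\overline G|}{c}
\Big(\big|\overline{GR}\big|+|\overline G|\max_i|R_i|\Big).
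\end{equation}
\end{proposition}

Since \eqref{eq:key} holds for every $R$, the dependence between the weights and
the outcomes does no harm. In our application the factor $|\overline G|/c$ is
$O_p(n^{-1/2})$. The bracket is $o_p(1)$, because regression residuals are
square integrable and uncorrelated with the regression function.

\subsection{Asymptotic Normality and Efficiency}

We keep the labels of \citet{LY} for their regularity conditions, and write
(\textbf{RC}) for their risk consistency hypothesis. Each condition is imposed
for $d=0,1$.
\begin{itemize}
\item[(\textbf{A2})] There are constants $0<V_1<V_2$ such that
$V_1<\frac{n_d}{n\delta_d}\M_d[(G^{(d)})^2]<V_2$ with probability tending to~1.
\item[(\textbf{A4})] $\E[Y(d)^2]<\infty$.
\item[(\textbf{RC})] For each $k$,
$\Delta^{(d)}_k:=\int(\widehat g^{(d)}_k-\eta^{(d)})^2\,\mathrm dP_X\to0$ in
probability, where $P_X$ is the law of $X$.
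\end{itemize}

\begin{theorem}\label{thm:main}
Assume (\textbf{A2}), (\textbf{A4}) and (\textbf{RC}). With probability tending
to 1, problem \eqref{eq:el} has a unique solution in each arm. Moreover,
\begin{equation}\label{eq:lin}
\est-\theta=\M[\varphi]+o_p(n^{-1/2}).
\end{equation}
Hence $\sqrt n(\est-\theta)\to\mathcal N(0,\Var[\varphi])$ in distribution, and
$\est$ is semiparametric efficient.
\end{theorem}

This contains Theorem~4 of \citet{LY}, which also assumes that the fitted
functions have positive and finite conditional variances (\textbf{A1}) and that
a further sample second moment is invertible (\textbf{A3}).

Of (\textbf{A2}) we use only the lower bound, and only to see that
$\eta^{(d)}(X)$ is not constant. Some such condition is needed. Let $X$ be
uniform on $(0,1)$, let $\eta^{(d)}=0$, and take
$\widehat g^{(d)}_k(x)=1(x\le1/n)$, so that (\textbf{A1}) and (\textbf{RC})
hold. With probability tending to $e^{-\delta}-e^{-1}>0$, some control unit but
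no treated unit has $X_i\le1/n$. Then $G^{(1)}_i<0$ throughout the treated arm,
and \eqref{eq:el} is infeasible. In particular, (\textbf{A1}) alone does not
give the convex hull property claimed in Proposition~1 of \citet{LY}, although
the hypotheses of their theorem do.

The dimension of $X$ plays no part in the proof, which also covers models that
change with the sample size.

\begin{corollary}\label{cor:array}
Let the law of $(Y(0),Y(1),X)$, including the dimension of $X$, depend on $n$,
with $\delta$ and $K$ fixed. Assume (\textbf{A2}) and (\textbf{RC}), and let
$Y(0)^2$ and $Y(1)^2$ be uniformly integrable over $n$. Then the weights exist
with probability tending to 1 and \eqref{eq:lin} holds. If
$\Var[\varphi]\to\sigma^2$, then
$\sqrt n(\est-\theta)\to\mathcal N(0,\sigma^2)$ in distribution.
\end{corollary}

\subsection{Variance Recovery for Valid Inference}

The same estimates give the companion result on the variance, Theorem~5 of
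\citet{LY}. Put $\widehat\delta=n_1/n$, $w_i=n_{D_i}\widehat p_i$ and
$\widehat b_d=\M_d[wYG^{(d)}]/\M[w(G^{(d)})^2]$. The variance estimator is
$\widehat\sigma^2_{\mathrm{mdel}}=n^{-1}\M[w\widehat\varphi^2]$, where
\begin{equation}\label{eq:phihat}
\widehat\varphi_i=\frac{D_i}{\widehat\delta}(Y_i-\widehat\theta_1)
-\frac{D_i-\widehat\delta}{\widehat\delta}\,\widehat b_1G^{(1)}_i
-\frac{1-D_i}{1-\widehat\delta}(Y_i-\widehat\theta_0)
-\frac{D_i-\widehat\delta}{1-\widehat\delta}\,\widehat b_0G^{(0)}_i.
\end{equation}
The last term is printed with a plus sign in their Proposition~3 and
equation~(7). We have corrected this apparent misprint, since the minus sign is
the one that reproduces $\varphi$.

\begin{corollary}\label{cor:var}
Under the conditions of Theorem~\ref{thm:main},
$n\widehat\sigma^2_{\mathrm{mdel}}\to\Var[\varphi]$ in probability. If
$\Var[\varphi]>0$, then
$(\est-\theta)/\widehat\sigma_{\mathrm{mdel}}\to\mathcal N(0,1)$ in
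distribution.
\end{corollary}

\section{Conclusions and Further Discussions}\label{sec:disc}

We have derived the efficiency of the MDEL estimator from two facts: (i) EL
weighting changes the mean of the residuals only by $o_p(n^{-1/2})$; (ii) after
data-splitting, the estimation errors of the learner are balanced between the
arms to the same order. The fitted values enter the proof only through
(\textbf{A2}) and the two conclusions of Lemma~\ref{lem:split}, so any other
fitting scheme with these properties is covered as well. We have not treated
several learners per arm, a case that \citet{LY} leave outside their theorem.

\section*{Appendix: Lemmas and Proofs}

\subsection*{Lemmas}

\begin{lemma}\label{lem:split}
Fix $d$ and let $e_i=g^{(d)}_i-\eta^{(d)}(X_i)$. Under (\textbf{RC}),
\[
\M[e^2]=o_p(1)\qquad\text{and}\qquad\M_d[e]-\M[e]=o_p(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Write $\M_d[e]-\M[e]=\sum_ia_ie_i$, where $a_i=1(D_i=d)/n_d-1/n$. Then
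$\sum_ia_i^2\le1/n_d$. The sum $\sum_{i\in\I_k}a_i$ is zero for equal parts, and
at most $3/n_d$ in absolute value when the sizes are rounded. Let $\mathcal F_k$
be generated by the assignments, the folds, and the data and randomness used to
train $\widehat g^{(d)}_k$. By randomization, the $X_i$ with $i\in\I_k$ are
i.i.d.\ with law $P_X$ given $\mathcal F_k$. The corresponding $e_i$ are
therefore conditionally i.i.d.\ with second moment $\Delta^{(d)}_k$, and
\[
Z_k:=\frac1n\sum_{i\in\I_k}e_i^2+n_d\Big(\sum_{i\in\I_k}a_ie_i\Big)^2
\quad\text{satisfies}\quad
\E[Z_k\mid\mathcal F_k]\le\Big(2+\frac9{n_d}\Big)\Delta^{(d)}_k
\le11\Delta^{(d)}_k.
\]
By Markov's inequality and bounded convergence,
$\Prob(Z_k>t)\le\E[\min(1,11\Delta^{(d)}_k/t)]\to0$ for each $t>0$. Summing over
the $K$ folds gives both claims.
\end{proof}

\subsection*{Proofs}

\noindent\textbf{Proof of Proposition~\ref{pro:key}}
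\begin{proof}
Since $c>0$, the $G_i$ take both signs. So $\sum_iG_i/(1+\lambda G_i)$ runs
continuously from $+\infty$ to $-\infty$ on the interval where all the
denominators are positive. Let $\lambda$ be a zero, and put $t_i=\lambda G_i$
and $\widehat p_i=\{m(1+t_i)\}^{-1}>0$. Then $\sum_i\widehat p_iG_i=0$, and
hence $\sum_i\widehat p_i=\sum_i\widehat p_i(1+t_i)=1$. For any feasible $p$,
the ratios $p_i/\widehat p_i$ have average $\sum_ip_i(1+t_i)=1$. By the
inequality of arithmetic and geometric means, their product is less than 1
unless $p=\widehat p$.

Now write
\begin{equation}\label{eq:rho}
m\widehat p_i=1-t_i+\rho_i,\qquad\rho_i=\frac{t_i^2}{1+t_i}\ge0.
\end{equation}
Averaging gives $\overline\rho=\lambda\overline G$. Also $\rho_i\ge t_i^2$
whenever $t_i\le0$, so
\[
c\lambda^2\le\overline{t_-^2}\le\overline\rho=\lambda\overline G.
\]
Thus $|\lambda|\le|\overline G|/c$ and $\overline\rho\le|\overline G|^2/c$.
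Multiplying \eqref{eq:rho} by $R_i$ and averaging, we get
\[
\sum_i\widehat p_iR_i-\overline R=-\lambda\,\overline{GR}+\overline{\rho R}.
\]
As $|\overline{\rho R}|\le\overline\rho\,\max_i|R_i|$, this proves
\eqref{eq:key}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Fix $d$, write $G=G^{(d)}$, and put $H_i=\eta^{(d)}(X_i)-\theta_d$ and
$\varepsilon_i=Y_i(d)-\eta^{(d)}(X_i)$. These pairs are i.i.d.\ and independent
of the assignments. They have mean zero, finite variances by (\textbf{A4}), and
$\E[H\varepsilon]=0$. Let $u_i=G_i-H_i=e_i-\M[e]-\M[H]$. By
Lemma~\ref{lem:split},
\begin{equation}\label{eq:u}
\M[u^2]=o_p(1),\qquad\M_d[u]=-\M[H]+o_p(n^{-1/2}),
\end{equation}
and so also $\M_d[u^2]=o_p(1)$. For $i\in\I^{(d)}$, define the residual
$R_i=Y_i-\theta_d-G_i=\varepsilon_i-u_i$. We bound the four quantities on the
right of \eqref{eq:key}.
\begin{itemize}
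\item[(a)] $\M_d[G]=\M_d[H]+\M_d[u]=O_p(n^{-1/2})$.
\item[(b)] $\M_d[GR]=\M_d[H\varepsilon]+o_p(1)=o_p(1)$, by the Cauchy--Schwarz
inequality and the law of large numbers.
\item[(c)] $\max_iR_i^2\le2\max_i\varepsilon_i^2+2n\M[u^2]=o_p(n)$, because for
each $t>0$ the union bound gives
$\Prob(\max_i\varepsilon_i^2>tn)\le
t^{-1}\E[\varepsilon^21(\varepsilon^2>tn)]\to0$.
\item[(d)] Since $|(G_i)_\pm-(H_i)_\pm|\le|u_i|$, we have
$\M_d[G_\pm^2]\to\E[H_\pm^2]$ in probability. By (\textbf{A2}) the two limits
have a positive sum, and since $\E[H]=0$ both are positive. So $c$ converges in
probability to a positive constant.
\end{itemize}
By (d), Proposition~\ref{pro:key} applies in arm $d$ with probability tending
to~1, and by (a)--(d) the right side of \eqref{eq:key} is $o_p(n^{-1/2})$. The
constraints in \eqref{eq:el}, followed by \eqref{eq:key} and \eqref{eq:u}, give
\[
\widehat\theta_d-\theta_d=\sum_{i\in\I^{(d)}}\widehat p_iR_i
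=\M_d[R]+o_p(n^{-1/2})=\M_d[\varepsilon]+\M[H]+o_p(n^{-1/2}).
\]
Here $\M_d[\varepsilon]=\M[1(D=d)\varepsilon]/\delta_d+o_p(n^{-1/2})$, since
$\M_d[\varepsilon]=O_p(n^{-1/2})$ and $n_d/n\to\delta_d$. Subtracting the case
$d=0$ from the case $d=1$ yields \eqref{eq:lin}, and the central limit theorem
finishes the proof.
\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:array}}
\begin{proof}
The proof of Lemma~\ref{lem:split} is unchanged. By Jensen's inequality, $H^2$,
$\varepsilon^2$ and $\varphi^2$ are uniformly integrable over $n$. So
\eqref{eq:u} and (a)--(c) hold as written, using the weak law for uniformly
integrable arrays, and $\M_d[G_\pm^2]-\E[H_\pm^2]=o_p(1)$. By (\textbf{A2}),
$\E[H^2]\ge V_1/2$ for large $n$. Choose $L$ such that
$\E[H^21(|H|>L)]\le V_1/4$ for all $n$. Then, for large $n$,
\[
\E[H_\pm^2]^{1/2}\ge\E[H_\pm]=\tfrac12\E|H|\ge V_1/(8L).
\]
Thus $c$ exceeds a positive constant with probability tending to 1, which is all
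that was needed from (d). This gives \eqref{eq:lin}, and the uniform
integrability of $\varphi^2$ gives Lindeberg's condition.
\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:var}}
\begin{proof}
In each arm, $\lambda=O_p(n^{-1/2})$ by Proposition~\ref{pro:key}, (a) and (d).
The argument in (c), with $H$ in place of $\varepsilon$, gives
$\max_i|G_i|=o_p(n^{1/2})$. Hence $\max_i|w_i-1|=o_p(1)$. With \eqref{eq:u},
this shows that $\widehat b_d\to\E[Y(d)H]/\E[H^2]=1$ in probability. Replacing
$\widehat\delta$, $\widehat\theta_d$, $\widehat b_d$ and $G^{(d)}_i$ in
\eqref{eq:phihat} by $\delta$, $\theta_d$, $1$ and $\eta^{(d)}(X_i)-\theta_d$
gives exactly $\varphi_i$. Therefore $\M[(\widehat\varphi-\varphi)^2]=o_p(1)$ by
\eqref{eq:u} and (\textbf{A4}), and $\M[w\widehat\varphi^2]\to\E[\varphi^2]$ in
probability. The second claim follows from Slutsky's theorem.
\end{proof}

\end{document}
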